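# On the Limits of Heuristic Selection and Move Acceptance for TwoRates and Jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection hyper-heuristic (SHH) keeps one search point and decides, in every step, which low-level heuristic to apply and whether to accept the outcome. Ma, Oliveto and Warwicker proved that an elitist SHH with two Randomised Local Search (RLS$_k$) operators optimises the multimodal TwoRates function in expected time $O(n^{3.67})$. We determine how far this bound can be lowered when both decisions may depend arbitrarily on the fitness values seen so far. With RLS$_k$ operators that flip at most $3n/4-\sqrt n$ bits, the best possible expected runtime is $\Theta(n^{1/2+\log_2 3}/\log^{3/4}n)$, or roughly $n^{2.085}$. It is attained by a problem-specific SHH that walks to the middle of each long gap and jumps from there. We also settle the same question, with all RLS$_k$ operators allowed, for the two-sided Jump$_\ell$ function with flat gaps and constant $\ell\ge3$. There the best possible expected runtime is $\Theta(n^{\alpha_\ell})$ for an explicit integer $\alpha_\ell=(\sqrt2-1)\ell+O(1)$.

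*Keywords:* Hyper-heuristics, move acceptance, multimodal optimisation, black-box complexity, runtime analysis

## 1. Introduction

Selection hyper-heuristics (SHHs) steer a search by making two decisions online [1]. Heuristic selection picks the operator that creates the next solution, and move acceptance determines whether that solution replaces the current one.

Runtime analyses have mostly examined particular mechanisms for these decisions. For heuristic selection, the Generalised Random Gradient (GRG) mechanism makes optimal use of a constant number of RLS$_k$ operators on LeadingOnes [2]. Recent work covers self-adjusting learning periods [3] and reinforcement learning [4]. For move acceptance, occasionally accepting worse solutions is effective on Cliff [5] but can be very slow on deceptive jump functions [6]. Newer mechanisms include an operator that accepts only worsenings [7].

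Krejca and Witt [8] introduced TwoRates, a OneMax slope interrupted by gaps of alternating lengths $2\log n$ and $\log n$, and proved an $O(n^{4.5})$ bound for their flex-EA. Ma, Oliveto and Warwicker [9] discovered that such a gap is best jumped by flipping twice as many bits as its length. They derived a bound of $O(n^{4.17}\log n)$ for GRG with all $n$ operators. With only RLS$_1$ and RLS$_{4\log n}$, they obtained $O(n^{1/2+\log 9}/\sqrt{\log n})$, both for GRG up to the end of the gaps and for random heuristic selection on the whole function. This exponent, about $3.67$, is the smallest we know of for an SHH on TwoRates.

In this paper we ask what the best combination of selection and acceptance can achieve. Both mechanisms may use the whole history of fitness values and may be tailored to the function. For operators that flip at most $3n/4-\sqrt n$ bits, the answer is
$$\Theta\!\left(\frac{n^{1/2+\log 3}}{\log^{3/4}n}\right).$$
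The upper bound (Theorem 1) needs two operators and reduces the cost of a long gap to roughly its square root. The lower bound (Theorem 2) holds for all mechanisms. It also allows larger operators, provided they are not applied to points with fewer than $n/4+\sqrt n$ one-bits. Some restriction is necessary, since an SHH could otherwise descend to the all-zeros string and bypass every gap in one step.

We then show that on another function an SHH can do better than the square root. We consider Jump$_\ell$ in the form used in black-box complexity, where the gaps are flat. For constant $\ell$, Doerr, Doerr and Kötzing [10] proved that its unary unbiased complexity is $\Theta(n\log n)$ when earlier search points may be stored. Doerr and Lengler [11] proved that elitist (1+1) unary unbiased algorithms need $\Omega(n^{\ell+1})$ evaluations. Antipov and Doerr [12] obtained this order for the (1+1) EA on a plateau of radius $\ell+1$, for a broad class of unbiased mutation operators. To our knowledge, the case of one stored point and arbitrary acceptance was open. For every constant $\ell\ge3$ we determine its complexity up to a constant factor (Theorem 3). The exponent lies within $5/4$ of $(\sqrt2-1)\ell$.

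Our algorithms borrow two ideas. Locating a point inside a gap by sampling its offspring is due to [10], and flipping about twice the remaining distance is due to [9]. The algorithms in [10] can examine a new point while keeping its parent. An SHH must give up the parent first, and our lower bounds measure the cost of doing so.

Section 2 fixes the model, and Section 3 estimates the transition probabilities. Sections 4 and 5 prove the upper and lower bounds for TwoRates. Section 6 treats Jump, and Section 7 discusses what remains open.

## 2. Preliminaries

The operator RLS$_k$ flips $k$ distinct bits chosen uniformly at random. We write $\log$ for the binary logarithm and assume that $n$ is sufficiently large.

### 2.1. Selection Hyper-heuristics

By an SHH we mean any instance of Algorithm 1 with $H\subseteq\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$. The *history* consists of all fitness values observed, all decisions taken and the algorithm's private random bits. The two rules may be designed for the given $f$ and $n$, but they cannot inspect bit strings. The runtime is the number of evaluations until the optimum is first evaluated.

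**Algorithm 1** Selection Hyper-heuristic

```
1: Sample x uniformly from {0,1}^n and evaluate f(x)
2: loop
3:     Depending on the history, select RLS_k from H
4:     y ← RLS_k(x); evaluate f(y)
5:     Depending on the history, including f(y), set x ← y or keep x
```

Every unary unbiased operator [13] is a mixture of RLS$_k$ operators [14]. Thus, with the complete heuristic set, this is the unary unbiased model with one stored search point and unlimited side information.

### 2.2. Multimodal Functions

The *level* of $x$ is its number $|x|_1$ of one-bits. Let $g:=\log n$ and $s:=3n/4-\sqrt n$. As in [8, 9], for TwoRates we assume that $g$, $s$, $3n/4$ and $\sqrt n/g$ are integers, so $g$ is even. Define
$$\mathrm{TwoRates}(x):=\begin{cases}|x|_1&\text{if }|x|_1<s\text{ or }|x|_1\ge 3n/4,\\ |x|_1&\text{if }|x|_1=s+ig\text{ for an integer }i\ge0,\ i\not\equiv1\pmod 3,\\ -1&\text{otherwise.}\end{cases}$$
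Following [10], define
$$\mathrm{Jump}_\ell(x):=\begin{cases}|x|_1&\text{if }\ell<|x|_1<n-\ell\text{ or }|x|_1=n,\\ 0&\text{otherwise.}\end{cases}$$

In both functions, levels that fall under "otherwise" are *hidden*, and the rest are *visible*. For TwoRates, consecutive visible levels in the *hurdle region* $[s,3n/4]$ are at distance $g$ (a *short gap*) or $2g$ (a *long gap*).

### 2.3. Notation and Tools

When RLS$_k$ is applied at level $w$, let $Y$ be the level of the offspring, and put $P_k(w,v):=\Pr[Y=v]$. Counting pairs of strings at distance $k$ gives the standard identity $\binom nwP_k(w,v)=\binom nvP_k(v,w)$ (cf. [12]). Hence
$$P_k(w,v)\le\binom nv\Big/\binom nw.\tag{1}$$

Write $u^+:=\max\{u,0\}$ and $\mathbb E[X;A]:=\mathbb E[X\mathbf 1_A]$. The *gain* of a real function $\Phi$ on the levels is
$$G_\Phi(w,k):=\mathbb E\big[(\Phi(Y)-\Phi(w))^+;\,Y\text{ visible}\big]+\Big(\mathbb E\big[\Phi(Y)-\Phi(w);\,Y\text{ hidden}\big]\Big)^+.$$
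We call the two expectations the *visible part* and the *hidden part*. The gain is subadditive in $\Phi$ and is at most $\mathbb E[(\Phi(Y)-\Phi(w))^+]$. Our lower bounds use the following form of additive drift [15].

**Lemma 1.** *Let an SHH start at level $w_0$, and let $\delta>0$. If $G_\Phi(w,k)\le\delta$ whenever it applies RLS$_k$ at a level $w<n$, then its expected runtime is at least $(\Phi(n)-\Phi(w_0))/\delta$.*

*Proof.* We may assume that the optimum is accepted when sampled, and that the number $T$ of iterations until then has finite expectation. Condition on the private random bits and on all points sampled before some iteration. Then $w$ and $k$ are determined, and acceptance is a function of $f(y)$. All hidden levels have the same fitness, so they are either all accepted or all rejected. The expected change of $\Phi$ is therefore at most $G_\Phi(w,k)$.

If $W_t$ is the level after $t$ iterations, it follows that $\mathbb E[\Phi(W_{\min\{t,T\}})]\le\Phi(w_0)+\delta\,\mathbb E[T]$. Now let $t\to\infty$. □

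Our algorithms use *tests*, which sample and reject offspring in order to learn about the current level. In the *ideal version* of an algorithm, each test has its usual cost but always answers correctly. A standard restart argument removes this assumption.

**Lemma 2.** *Let $B$ be a positive integer and $S$ a set of points recognisable by their fitness. Suppose that*

1. *from any point, accepting all RLS$_1$ offspring leads to $S$ in expected time at most $B$;*
2. *from any point of $S$, the ideal version of an SHH has expected runtime at most $B$;*
3. *in every situation in which the ideal version calls a test, the real test errs with probability at most $1/(16B)$.*

*Then an SHH with the same operators and RLS$_1$ has expected runtime $O(B)$.*

*Proof.* Move to $S$, run the real algorithm for $4B$ evaluations, and repeat. By Markov's inequality, the ideal version would finish within such a round with probability at least $3/4$. The two versions agree until a test errs, which happens within the round with probability at most $1/4$. So each round succeeds with probability at least $1/2$, at an expected cost of at most $5B$. □

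## 3. The Operators in the Hurdle Region

In this section we collect the estimates needed for both bounds on TwoRates. Let
$$r:=\frac{s}{n-s}=3-O(n^{-1/2}),\qquad L:=3^gg^{1/4}=n^{\log3}\log^{1/4}n .$$
For $j=O(g)$ we have $r^j=(1-o(1))3^j$.

Let $b_k(m):=\Pr[2Z-k=m]$, where $Z\sim\mathrm{Bin}(k,1/4)$. Directly from the binomial probabilities,
$$b_k(m)=3^{-m}\,b_k(-m).\tag{2}$$
By Stirling's formula, $b_k(m)=O(k^{-1/2})$ uniformly in $m$. For large $k$, this order is attained whenever $m\equiv k\pmod 2$ and $|m+k/2|\le\sqrt k$.

**Lemma 3.** *Apply RLS$_k$ at level $w$.*

*(a) If $w\ge s$ and $0\le\theta\le1/2$, then $\mathbb E[(re^{-\theta})^{Y-w}]\le e^{-k\theta/5}$.*

*(b) If $s\le w\le3n/4$ and $1\le k\le g^2$, then*
$$P_k(w,w+m)=\big(1+O(g^2/\sqrt n)\big)\,b_k(m).$$
*For $m\ge1$ this is $O(3^{-m}/\sqrt m)$. Moreover, there is an absolute constant $c_1>0$ such that $\Pr[Y\in S]\le c_1/\sqrt k$ for every set $S$ of levels at pairwise distance at least $g$.*

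*(c) Let $w<s$. If $w\ge n-s$ or $k\le s$, then $P_k(w,v)\le r^{-(v-s)}$ for all $v\ge s$.*

*Proof.* (a) Put $z:=re^{-\theta}>1$ and $q:=1-w/n\le1/(1+r)$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [16, Theorem 4]. Therefore
$$\mathbb E[z^{Y-w}]\le\Big(qz+\frac{1-q}z\Big)^k\le\Big(\frac{re^{-\theta}+e^{\theta}}{1+r}\Big)^k .$$
The last base is convex in $\theta$ and equals $1$ at $\theta=0$. At $\theta=1/2$ it tends to $(3e^{-1/2}+e^{1/2})/4<0.9$. Hence it is at most $1-\theta/5\le e^{-\theta/5}$.

(b) Draw the $k$ bits one at a time. Whatever was drawn before, the next bit is a zero with probability $1/4+O(n^{-1/2})$. Multiplying over the draws gives the first claim. The second follows from (2), because $b_k(m)>0$ requires $k\ge m$.

For the third claim, note that $S$ corresponds to values of $Z$ at pairwise distance at least $g/2$. Set aside the value nearest to the mode on each side. By unimodality, each remaining value is the least likely in the block of $g/2$ consecutive values that extends from it towards the mode. These blocks are disjoint. The total binomial probability is thus at most $O(k^{-1/2})+2/g=O(k^{-1/2})$.

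(c) For $u\ge s$ we have $\binom n{u+1}/\binom nu\le1/r$, so $\binom nv\le r^{-(v-s)}\binom ns$. If $w\ge n-s$, then $\binom nw\ge\binom ns$, and (1) gives the claim.

Next, $P_k(w,v)=P_w(k,v)$. Indeed, both are the probability that the bitwise XOR of independent uniform strings of levels $w$ and $k$ has level $v$. So the claim also holds if $n-s\le k\le s$. In the remaining case, $Y\le w+k<2(n-s)<s$. □

Parts (a) and (c) show why move acceptance matters. From a level at most $s$, an operator with $k\le s$ passes the first gap with probability $O(r^{-2g})=O(n^{-\log9})$. An SHH with such operators that never accepts a hidden point therefore needs expected time $\Omega(n^{\log 9})$.

## 4. Using Two Operators

Let $h$ be the least even integer with $h\ge g+\frac14\log_3g$. Then $g<h<2g$ and $3^h=\Theta(L)$.

**Theorem 1.** *There is an SHH with $H=\{\mathrm{RLS}_1,\mathrm{RLS}_{2h}\}$ that optimises TwoRates in expected time $O(n^{1/2+\log3}/\log^{3/4}n)$.*

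The SHH crosses the gap above a visible level $a$ with Algorithm 2. We say that level $a+j$ has *depth* $j$. The procedure steps into the gap, walks to depth $h$ while refusing to return to level $a$, and jumps from there. In a short gap, the walk itself reaches the other side.

Put $b^*:=b_{2h}(-h)=\Theta(g^{-1/2})$. The procedure uses two tests.

- **Above** samples $g^2$ offspring with RLS$_1$. It returns true if at least half have fitness $a$. Its purpose is to distinguish depth $1$ (true) from depth $-1$ (false).
- **Deep** samples $g^5$ offspring with RLS$_{2h}$. It returns true if the fraction with fitness $a$ is at least $(1-\frac1{2h})b^*$. Its purpose is to distinguish depth $h$ (true) from depths $1,\dots,h-1$ (false).

**Algorithm 2** Crossing the gap above a visible level $a\in[s,3n/4)$

```
 1: loop                                                // enter
 2:     x ← RLS_1(x)
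 3:     if Above then break
 4:     repeat y ← RLS_1(x) until f(y) = a;  x ← y
 5: c ← 0
 6: loop                                                // walk
 7:     y ← RLS_1(x)
 8:     if f(y) > a then { x ← y; return }
 9:     if f(y) = a then c ← 0 else { x ← y; c ← c + 1 }
10:     if c ≥ h − 1 then { if Deep then break }
11: repeat y ← RLS_2h(x) until f(y) > a;  x ← y         // jump
```

We first check the tests and then bound the cost of one crossing.

**Lemma 4.** *At levels up to $3n/4$ with the depths stated above, each test errs with probability $e^{-\Omega(g^2)}=n^{-\omega(1)}$.*

*Proof.* An RLS$_1$ offspring has fitness $a$ with probability at least $0.7$ at depth $1$, and at most $0.3$ at depth $-1$. Hoeffding's inequality [16] gives the claim for Above.

By Lemma 3(b), an RLS$_{2h}$ offspring from depth $j$ has fitness $a$ with probability $(1+o(1/h))\,b_{2h}(-j)$. This is zero for odd $j$. For even $j\le h-2$,
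$$\frac{b_{2h}(-j-2)}{b_{2h}(-j)}=\frac{3(h-j/2)}{h+j/2+1}\ge1+\frac2h,$$
so $b_{2h}(-j)\le(1-1/h)b^*$. In each case the true frequency lies on the correct side of the threshold, at distance $\Omega(b^*/h)=\Omega(g^{-3/2})$. Hoeffding's inequality with $g^5$ samples gives the claim for Deep. □

**Lemma 5.** *The ideal version of Algorithm 2 reaches a visible level above $a$ in expected time $O(L)$. It calls the tests only in the situations covered by Lemma 4.*

*Proof.* *Entering.* Each attempt reaches depth $1$ with probability at least $1/4$ and has expected cost $O(g^2)$.

*Walking.* The counter $c$ is zero only at depth $1$. On the first arrival at depth $h$ we therefore have $c\ge h-1$, so Deep is called and ends the walk. In a short gap, the walk ends earlier, at depth $g$.

Each step goes upwards with probability between $1/4$ and $0.3$. Let $t_j$ be the expected number of steps from depth $j$ to depth $j+1$. Then $t_1\le4$ and $t_j\le4+3t_{j-1}$, which gives $t_j\le2(3^j-1)$. Summing over $j<h$, the walk takes at most $3^h$ steps in expectation.

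To count the calls of Deep, start a new *excursion* whenever $c$ is set to zero. There are at most $3^h+1$ excursions in expectation. If the counter reaches $m$ in an excursion, at least half of its first $m$ steps went upwards. Given the past, this has probability at most $e^{-0.08m}$, by comparison with $\mathrm{Bin}(m,0.3)$. The expected cost of the tests in one excursion is thus at most
$$g^5\sum_{m\ge h-1}e^{-0.08m}=o(1).$$
Hence the walk costs $O(3^h)=O(L)$ in total.

*Jumping.* Line 11 is reached only at depth $h$ in a long gap. The remaining distance $m=2g-h$ is even, and $|m-h|=O(\log g)$. By Lemma 3(b) and (2), each trial succeeds with probability at least
$$(1-o(1))\,3^{-m}\,b_{2h}(-m)=\Omega\big(3^{h-2g}g^{-1/2}\big)=\Omega(1/L).\qquad\square$$

*Proof (of Theorem 1).* Let $S:=\{x:0\le f(x)<s\}$. Starting in $S$, call Algorithm 2 whenever $s\le f(x)<3n/4$. Otherwise apply RLS$_1$ and accept only improvements. In the ideal version the hillclimbing takes expected time $O(n\log n)$, and there are at most $\sqrt n/g$ crossings. By Lemma 5, the expected runtime is $O(L\sqrt n/g)$, which is the stated bound.

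At levels at least $s$, an accepted RLS$_1$ step lowers the level by at least $1/3$ in expectation. So $S$ is reached from anywhere in expected time $O(n)$. Lemmata 2 and 4 complete the proof. □

## 5. Using Arbitrary Selection and Acceptance

We now show that Theorem 1 is optimal. Call an SHH *admissible* if, in runs that start at a level in $[n-s,s]$, it never flips more than $s$ bits of a point below level $n-s$. Every SHH with $H\subseteq\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_s\}$ is admissible. So is every elitist SHH with the complete heuristic set.

**Theorem 2.** *Every admissible SHH needs expected time $\Omega(n^{1/2+\log3}/\log^{3/4}n)$ to optimise TwoRates.*

We construct a potential that rises by $L$ over each long gap and has bounded gain. Lemma 3(a) suggests the value $r^j$ at depth $j$. However, an SHH can increase its expectation by a factor $1+\Omega(j^{-1/2})$ by rejecting offspring that fall back onto a visible level. To compensate, we mix in slower exponentials, whose expectations strictly decrease.

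Let $c_0:=\int_0^{1/2}e^{-u}(1-e^{-u/5})u^{-1/2}\,du>0$ and $C:=2c_1/c_0$. For $j\in\mathbb Z$ define
$$\psi(j):=r^j+C\int_0^{1/2}(re^{-\theta})^j\,\theta^{-1/2}\,d\theta .$$
This function is positive and increasing. Extending the integral to infinity shows that
$$r^j\le\psi(j)\le\big(1+C\sqrt{\pi/j}\big)\,r^j\qquad(j\ge1).\tag{3}$$

Let $A$ be the set of levels $a\ge s+g^2$ at which a long gap begins, so $|A|=(1-o(1))\sqrt n/(3g)$. For $a\in A$ put
$$\Psi_a(w):=\begin{cases}0&\text{if }w\le a,\\ \min\{\psi(w-a),L\}&\text{if }w>a.\end{cases}$$
By (3), $\Psi_a(w)=L$ for all $w\ge a+1.1g$. The main step is to bound the gain inside the gap.

**Lemma 6.** *If $a\in A$ and $0<\Psi_a(w)<L$, then $G_{\Psi_a}(w,k)=O(1)$, uniformly in $a$, $w$ and $1\le k\le n$.*

*Proof.* Let $j:=w-a$. Then $1\le j<1.1g$ and $r^j<L$, so $3^j=O(L)$.

If $k>g^2$, Lemma 3(a) with $\theta=1/2$ gives $\Pr[Y>w]\le e^{-g^2/10}$. The gain is then at most $Le^{-g^2/10}=o(1)$. From now on let $k\le g^2$.

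*The visible part.* Every visible level above $w$ is at least $a+2g$. By Lemma 3(b), the visible part is at most
$$L\sum_{m\ge2g-j}O\!\left(\frac{3^{-m}}{\sqrt m}\right)=O\!\left(\frac{L\,3^{j}}{9^g\sqrt g}\right)=O\!\left(\frac{L^2}{9^g\sqrt g}\right)=O(1).$$

*The hidden part.* Denote it by $D$, and let $\rho:=\Pr[Y\le a\text{ and }Y\text{ visible}]$. In $\mathbb E[\Psi_a(Y)-\psi(j)]$, the visible levels up to $a$ contribute $-\rho\,\psi(j)$. The other visible levels contribute a non-negative amount. Since $\Psi_a(Y)\le\psi(Y-a)$, we get
$$D\le\mathbb E[\psi(Y-a)]-\psi(j)+\rho\,\psi(j).$$
Applying Lemma 3(a) to each exponential in $\psi$ yields
$$D\le\rho\,\psi(j)-Cr^j\int_0^{1/2}e^{-\theta j}\big(1-e^{-k\theta/5}\big)\theta^{-1/2}\,d\theta.\tag{4}$$

If $k<j$, then $\rho=0$ and $D\le0$.

Let $k\ge j$. Replace $k$ by $j$ in the integral, restrict it to $\theta\le1/(2j)$, and substitute $u=\theta j$. This shows that the integral is at least $c_0/\sqrt j$. Also, $Y\ge w-k>a-g^2\ge s$. The visible levels counted in $\rho$ therefore lie in the hurdle region, at pairwise distance at least $g$. Lemma 3(b) gives $\rho\le c_1/\sqrt j$. Inserting these bounds and (3) into (4), and using $Cc_0=2c_1$, we obtain
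$$D\le\frac{c_1r^j}{\sqrt j}\Big(C\sqrt{\pi/j}-1\Big).$$
This is non-positive for $j\ge\pi C^2$ and bounded by a constant for smaller $j$. □

*Proof (of Theorem 2).* Let $\Phi:=\sum_{a\in A}\Psi_a$, so that $\Phi(n)=|A|L$. With probability $1-o(1)$ the initial level lies in $[n-s,s]$, where $\Phi=0$. Consider a step of such a run that applies RLS$_k$ at level $w$.

If $w<s$, admissibility allows us to apply Lemma 3(c). Thus
$$G_\Phi(w,k)\le|A|L\cdot\Pr[Y>s+g^2]=O\big(|A|Lr^{-g^2}\big)=o(1).$$

If $w\ge s$, we use subadditivity and distinguish three kinds of $a\in A$.

- Those with $\Psi_a(w)=L$ have gain zero.
- At most one has $0<\Psi_a(w)<L$. Its gain is $O(1)$ by Lemma 6.
- Each $a\ge w$ has gain at most $\mathbb E[\Psi_a(Y)]=O(\mathbb E[r^{Y-a}])=O(r^{w-a})$, by (3) and Lemma 3(a) with $\theta=0$. These terms sum to $O(1)$.

So $G_\Phi(w,k)=O(1)$ in every step. Lemma 1 gives an expected runtime of $\Omega(|A|L)=\Omega(\sqrt n\,3^gg^{-3/4})$. □

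Admissibility cannot be dropped. With RLS$_1$ and RLS$_{3n/4}$, an SHH can move below level $s$ and accept only worsenings, as in [7], until it reaches $0^n$. It can then flip $3n/4$ bits and climb to the optimum. This takes expected time $O(n\log n)$.

## 6. Using the Complete Heuristic Set for Jump

Lemma 6 relied on the scarcity of visible levels behind a gap. On Jump$_\ell$ the whole slope behind the gap is visible, which makes rejection more useful. The resulting runtime is described by a recursion. Let $V(1):=0$ and, for $j\ge2$,
$$V(j):=\min_{1\le i<j}\ \max\Big\{V(i)+\min\big\{j-i,\lfloor\tfrac{j-1}2\rfloor\big\},\ j-i\Big\}.\tag{5}$$
Define
$$\alpha_\ell:=\min_{1\le j\le\ell}\ \max\{V(j),\ \ell+1-j\}.$$
The values $\alpha_3,\dots,\alpha_{12}$ are $2,2,2,3,3,4,4,5,5,5$.

**Theorem 3.** *Let $\ell\ge3$ be a constant. Every SHH, with any set of RLS$_k$ operators, needs expected time $\Omega(n^{\alpha_\ell})$ to optimise Jump$_\ell$. Some SHH with $H=\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_\ell\}$ has expected runtime $O(n^{\alpha_\ell})$. Moreover,*
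$$(\sqrt2-1)(\ell-1)\le\alpha_\ell<(\sqrt2-1)\ell+\tfrac54 .$$

For example, the best SHH optimises Jump$_5$ in expected time $\Theta(n^2)$, compared with the elitist lower bound $\Omega(n^6)$. We treat the recursion, the upper bound and the lower bound in three lemmata.

**Lemma 7.** *The function $V$ is non-decreasing, with $V(2)=1$ and $V(3)=2$. It satisfies $V(j)\le j-1$ for all $j$, and $V(j)\le j-2$ for even $j\ge4$. Finally,*
$$\frac{j-2}{\sqrt2}\le V(j)\le\frac j{\sqrt2}+\frac12 .$$

*Proof.* The two values follow directly from (5). The bounds $j-1$ and $j-2$ follow by taking $i=1$ and $i=2$.

For monotonicity, let $i$ attain $V(j+1)$. If $i=j$, then $V(j+1)\ge V(j)$ directly. If $i<j$, the same conclusion holds because the maximum in (5) is non-decreasing in $j$.

We prove the last two bounds by induction. They hold for $j=1$. Let $j\ge2$ and $\lambda:=1/\sqrt2$.

For the lower bound, take any $i<j$, and put $k:=j-i$ and $t:=\min\{k,\lfloor(j-1)/2\rfloor\}$. If $t\ge\lambda k$, then $V(i)+t\ge\lambda(j-2)$. Otherwise $t=\lfloor(j-1)/2\rfloor\ge(j-2)/2$, and so $k>t/\lambda\ge\lambda(j-2)$.

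For the upper bound, let $i$ be the integer nearest to $(1-\lambda)j$. Then $1\le i<j$ and $j-i\le\lambda j+1/2$. Also,
$$V(i)+\frac{j-1}2\le\lambda\Big((1-\lambda)j+\frac12\Big)+\frac j2=\lambda j+\frac\lambda2.\qquad\square$$

For the rest of this section, let $d:=\ell+1$ and define the *depth* of level $w$ as $d-\min\{w,n-w\}$. The levels of positive depth are the hidden ones and the optimum. Suppose that a point of depth $i\ge1$ has $d-i$ zeros, and that $k\le2\ell$. For $0\le z\le\min\{k,d-i\}$, the operator RLS$_k$ flips exactly $z$ zeros with probability
$$\binom{d-i}z\binom{n-d+i}{k-z}\Big/\binom nk=\Theta(n^{-z}).\tag{6}$$
The offspring then has depth $i-k+2z$.

**Lemma 8.** *For constant $\ell\ge3$, some SHH with $H=\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_\ell\}$ optimises Jump$_\ell$ in expected time $O(n^{\alpha_\ell})$.*

*Proof.* We measure the level of a hidden point above $n/2$ with the test of [10, Lemma 3]. It samples $\alpha_\ell+1$ offspring with RLS$_\ell$ and adds $\ell$ to the least positive fitness found. The answer is correct if some sample flips only ones. By (6), the error probability is $O(n^{-\alpha_\ell-1})$.

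From any hidden point, accepting all RLS$_1$ offspring leads to a visible level in expected time $O(1)$. By Lemma 2, we may therefore start at a visible level and assume that all tests are correct.

First climb to level $n-d$ with RLS$_1$, and then accept the first offspring of fitness zero. This reaches depth $1$ in expected time $O(n\log n)$. From now on the current point stays above $n/2$ at positive depth, and we test it after every accepted move.

We claim that, for $1\le j\le\ell$, depth $j$ or the optimum can be reached from any such point in expected time $O(n^{V(j)})$. For $j=1$, accept all RLS$_1$ offspring until the depth is $1$. This takes expected time $O(1)$.

For $j\ge2$, let $i$ attain the minimum in (5), and put $k:=j-i$ and $t:=\min\{k,\lfloor(j-1)/2\rfloor\}$. An *attempt* first moves to depth $i$, using the induction hypothesis. It then applies RLS$_k$ until an offspring is hidden, and accepts only that offspring. We repeat attempts until the accepted offspring has depth $j$.

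Flipping $z$ zeros gives depth $j-2(k-z)$. This is positive exactly when $z\ge k-t$, and equals $j$ when $z=k$. By (6), an attempt has expected cost $O(n^{V(i)}+n^{k-t})$ and succeeds with probability $\Theta(n^{-t})$. The total expected cost is
$$O\big(n^{V(i)+t}+n^k\big)=O\big(n^{V(j)}\big),$$
which proves the claim.

Finally, move to a depth $j$ that attains $\alpha_\ell$, and apply RLS$_{d-j}$ while rejecting all non-optimal offspring. This last stage takes $\binom n{d-j}$ steps in expectation. The overall expected time is $O(n\log n+n^{\alpha_\ell})$. Here $\alpha_\ell\ge2$, because $V(j)\le1$ forces $j\le2$ and hence $d-j\ge2$. □

**Lemma 9.** *For constant $\ell\ge3$, every SHH needs expected time $\Omega(n^{\alpha_\ell})$ to optimise Jump$_\ell$.*

*Proof.* Let $K\ge1$ be a constant, depending only on $\ell$, to be fixed below. Put
$$M:=(n/K)^{\alpha_\ell},\qquad \varphi(j):=2^j(n/K)^{V(j)}\quad(1\le j\le d),$$
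and $\varphi(j):=0$ for $j\le0$. On a level of depth $j$, let $\Phi:=\min\{\varphi(j),M\}$. Since $\alpha_\ell\le V(\ell)\le V(d)$, we have $\Phi(n)=M$. The initial point has $\Phi=0$ with probability $1-o(1)$. By Lemma 1, it suffices to show that every gain is $O(1)$.

Let the parent have depth $i$, and let $q(j)$ be the probability that RLS$_k$ creates an offspring of depth $j$.

If $i\le1$, then (1) gives $q(j)=O(n^{-(j-1)})$ for $j\ge1$. As $V(j)\le j-1$, the gain is at most $\sum_{j=1}^dq(j)\varphi(j)=O(1)$. If $\varphi(i)\ge M$, the gain is zero. It remains to consider $i\ge2$ with $\varphi(i)<M$.

*The visible part.* We have $V(i)<\alpha_\ell$, so $i\le\ell$, and the definition of $\alpha_\ell$ gives $d-i\ge\alpha_\ell$. Only the optimum contributes. By (1), its contribution is at most $M/\binom n{d-i}=O(1)$.

*The hidden part.* Removing the cap $M$ and adding the non-negative term of the optimum, we see that this part is at most
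$$\sum_{j=1}^dq(j)\big(\varphi(j)-\varphi(i)\big).\tag{7}$$
The values $q(j)$ do not change if we complement the parent or replace $k$ by $n-k$. So we may assume that the parent has $d-i$ zeros and that $0\le k\le n/2$. If $k>2\ell$, all terms of (7) vanish. Otherwise (6) applies.

Consider a positive term, so $j>i$ and $q(j)>0$. Let $z$ be the corresponding number of flipped zeros. Then $j-i=2z-k\le z$. If $V(j)\le j-i$, the term is $O(1)$ by (6).

Suppose that $V(j)>j-i$. Then (5) gives $V(j)\le V(i)+t$, where
$$t:=\min\{z,\lfloor(j-1)/2\rfloor\}\ge1 .$$
Flipping $z-t$ zeros leads to depth $j':=j-2t\ge1$. This depth equals $i-k$ or belongs to $\{1,2\}$. Hence $j'<i$ unless $i=j'=2$. In that exceptional case $j\ge4$ is even, and Lemma 7 gives $V(j)\le j-i$, contrary to our assumption. So $j'<i$.

By (6), there is a constant $C_\ell$, independent of $K$, with $q(j)\le C_\ell\, n^{-t}q(j')$. Choosing $K\ge d\,2^{d+1}C_\ell$, we obtain
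$$q(j)\varphi(j)\le C_\ell\, n^{-t}q(j')\cdot2^d(n/K)^t\varphi(i)\le\frac1{2d}\,q(j')\varphi(i).$$
On the other hand, monotonicity of $V$ gives $\varphi(j')\le\varphi(i)/2$. The term of $j'$ in (7) is therefore at most $-q(j')\varphi(i)/2$. It cancels all the positive terms assigned to it, of which there are at most $d$. Thus (7) is bounded above by a constant. □

*Proof (of Theorem 3).* The runtime bounds are Lemmata 8 and 9. If $j$ attains $\alpha_\ell$, then Lemma 7 gives
$$\sqrt2\,\alpha_\ell+\alpha_\ell\ge(j-2)+(\ell+1-j)=\ell-1,$$
which is the lower estimate. For the upper estimate, take $j:=\lfloor(2-\sqrt2)\ell\rfloor+1\le\ell$. Then $\ell+1-j<(\sqrt2-1)\ell+1$ and $V(j)\le(\sqrt2-1)\ell+1/\sqrt2+1/2$. Both are below $(\sqrt2-1)\ell+5/4$. □

## 7. Conclusion and Discussion

The exponent $1/2+\log9$ that Ma, Oliveto and Warwicker obtained for TwoRates can be lowered to $1/2+\log3$, and no admissible SHH can lower it further. Two operators already give the optimal order. The saving comes from accepting a point of the worst fitness and holding on to it once its offspring reveal that it is well placed.

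On Jump$_\ell$, an SHH can also use the visible slope to reject most unsuccessful moves. It reaches depth $j$ in time $n^{j/\sqrt2+O(1)}$. Balancing this against the final jump produces the constant $\sqrt2-1$.

Both of our algorithms use exact fitness values and know the gap lengths. Whether a problem-independent acceptance mechanism can approach these runtimes remains open. It would also be interesting to extend Theorem 3 to growing $\ell$, and to find the optimal exponent for an arbitrary pattern of visible levels.
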